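\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\title{Private Information Retrieval with One of $m$ Possible Caches:\\ Capacity for Large Caches and a Threshold for Memory Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\maketitle

\begin{abstract}
A user privately retrieves one of $K$ messages of $L$ bits from $N\geq2$ replicated, non-colluding databases, with the help of a cache of $SL$ bits. Tandon proved that memory sharing is optimal when the cache is public. We study how much secrecy is needed to do better. The cache is one of $m$ arbitrary, publicly known functions of the messages, and only the choice among them is secret. Queries do not depend on the message contents, and the cost is the expected download of a single retrieval. For $m\leq K$ and every $S$, we prove that the normalized cost is at least $(K-S)/\big(m-1+(K-m+1)C_{K-m+1}\big)$, where $C_b=(1+1/N+\cdots+1/N^{b-1})^{-1}$. A matching scheme gives the exact capacity for $S\geq K(1-1/m)$. The case $m=1$ is Tandon's theorem. For fixed $N$ and fixed $s=S/K\in(0,1)$, a second scheme attains, as $m$ and $K$ grow, at least a fraction $s$ of the saving that the bound permits. In that regime, memory sharing is asymptotically optimal as $K\to\infty$ if and only if $m=o(K)$, and polynomially many caches bring the cost arbitrarily close to the non-private cost $1-s$.
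\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, each of $N$ databases holds the same $K$ messages, and a user must obtain one message while no single database learns which. For long messages, Sun and Jafar \cite{SunJafar} showed that the best ratio of desired bits to downloaded bits is $C_K$, where
\begin{align}
C_b=\left(1+\frac1N+\cdots+\frac1{N^{b-1}}\right)^{-1}=\frac{1-1/N}{1-N^{-b}}.
\end{align}
Tandon \cite{Tandon} gave the user a cache holding an arbitrary function of the messages, of size $S=sK$ messages. When the databases know this function, the optimal normalized download is $(1-s)/C_K$. It is achieved by \textit{memory sharing}: store a fraction $s$ of every message and run ordinary PIR on the rest. Tandon pointed out that a hidden cache could do better.

Much of the later work takes up this point. Wei, Banawan and Ulukus \cite{WBU} studied hidden uncoded caches and reached the non-private cost $1-s$ for $s\geq1/(N+1)$. They also treated caches of which each database knows a part \cite{WBU2}. Hidden sets of whole messages were studied in \cite{Kadhe,CWJ}, and secret coded hints underlie PIR with client preprocessing \cite{CK,ISW}. These models do not limit the number of possible caches. In \cite{WBU}, for example, a separate secret choice is made for each message, so this number is exponential in $K$.

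Two other lines of work are close to ours. In demand private coded caching, a user secretly takes the cache of one of several virtual users \cite{WanCaire,Kamath}. Gholami et al.\ \cite{Gholami} related such schemes to two-server PIR, with one answer serving as the cache, and proved order optimality when the two queries are independent. In our terms, this concerns a single database. Second, if the choice of cache is revealed, a private scheme becomes a weakly private one. Weakly private PIR has a known single-server capacity \cite{Lin}, multi-server constructions \cite{Qian}, and converses for schemes of Sun--Jafar type \cite{Anand}. We are not aware of an earlier converse for $N\geq2$ databases that depends on the number of possible caches.

\textbf{Contribution of this work--} We let the cache be one of $m$ public candidates, selected by a secret key. The candidates may be arbitrary functions of the messages. We consider one retrieval from $N\geq2$ databases, with queries independent of the message contents, and measure the expected download.
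\begin{itemize}
\item Theorem \ref{T1} gives a lower bound for all $S$ and all $m\leq K$, and shows that it is exact for $S\geq K(1-1/m)$. With one secret bit, this settles the upper half of the storage range.
\item Theorem \ref{T2} shows that, for fixed $N$ and $s\in(0,1)$ and for $2\leq m\leq K$, the saving over the limiting cost of memory sharing is of order exactly $m/K$. Tandon's formula thus remains asymptotically correct with $\log_2K-\omega(1)$ secret bits, and fails with $\log_2K-O(1)$.
\item Theorem \ref{T3} shows that, for fixed $s\in(0,1)$, a key of $O(\log K)$ bits brings the cost within any fixed $\epsilon>0$ of $1-s$.
\end{itemize}
The main new ingredient is the converse. The proofs in \cite{SunJafar,Tandon} change the desired message while keeping the cache and one query fixed. This is not allowed here, because a query can be explained by different caches for different messages. We instead average the Sun--Jafar inequality over a specially chosen random set of messages, and bound the total use that all $m$ caches can make of one answer.

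\section{PIR with $m$ Possible Caches: Problem Statement}

Write $[K]=\{1,\ldots,K\}$. The messages $W_1,\ldots,W_K$ are independent and uniform on $\{0,1\}^L$, and each of $N\geq2$ databases stores all of them. A scheme specifies $m$ public functions $Z_1,\ldots,Z_m$ of the messages, with
\begin{align}\label{storage}
H(Z_j)\leq SL+o(L),\qquad j\in[m],
\end{align}
where $0\leq S\leq K$. It also specifies the distribution of a key $J\in[m]$, which need not be uniform. The key is independent of the messages and of the desired index $\theta\in[K]$. The user holds $J$ and $Z_J$, and the databases are not told $J$. As in \cite{Tandon,WBU}, filling the cache is not charged.

For $\theta=k$, the user generates queries $Q_1^{[k]},\ldots,Q_N^{[k]}$ from $J$ and any amount of fresh private randomness. The queries take values in finite sets, and $(J,Q^{[k]}_{1:N})$ is independent of the messages. Database $n$ answers a query $q$ with a function $A_{n,q}$ of the messages, of length $\ell_n(q)\geq0$ bits. Let $A^{[k]}_{1:N}$ denote the answers received.

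For every $k$, the user must recover $W_k$ with error probability tending to zero as $L\to\infty$. Fano's inequality then gives
\begin{align}\label{decode}
H\big(W_k\,\big|\,J,Z_J,Q^{[k]}_{1:N},A^{[k]}_{1:N}\big)=o(L).
\end{align}
Privacy requires that the law of each query not depend on the desired index:
\begin{align}\label{privacy}
\Pr\big(Q_n^{[k]}=q\big)=P_n(q)\qquad\text{for all }n,k,q.
\end{align}
The expected download is
\begin{align}
D=\sum_{n=1}^N\sum_qP_n(q)\,\ell_n(q).
\end{align}
The optimal cost $D^*(S,m)$ is the infimum of $\limsup D/L$ over sequences of such schemes with $L\to\infty$, and the capacity is its inverse. The cost is non-increasing in $S$ and in $m$, and $m=1$ is the public cache. For every $m$ we have $D^*(S,m)\geq1-S/K$, because $\sum_kH(W_k|Z_j)\geq KL-H(Z_j)$. This is also the optimal cost without privacy.

\section{Main Results and Insights}

For $1\leq m\leq K$, define
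\begin{align}
M=K-m+1,\qquad \Gamma=m-1+MC_M,\qquad \beta=1-\frac1N.
\end{align}
An \textit{assignment} is a map $a:[K]\to[m]$. In our schemes it tells a database that, if $W_k$ is the desired message, then the user's key is $a(k)$. Its \textit{fibers} are the sets $a^{-1}(j)$.

We begin with a scheme for one storage value. It combines the multicast sums of coded caching \cite{MAN} with the PIR code of Tian, Sun and Chen \cite{TSC}. Coded caching and PIR were combined for several real users in \cite{Zhang}, and the code of \cite{TSC} was mixed with direct downloads in \cite{Qian}. Here the mixture is weighted so that nothing leaks.

\begin{Lem}\label{L1}
For $1\leq m\leq K$, we have $D^*\big(K(1-1/m),m\big)\leq K/(m\Gamma)$.
\end{Lem}

\textit{Proof of Lemma \ref{L1}--} Let $L=m(N-1)$. Longer messages are handled by applying the same queries to each segment of this length. Name the bits of message $k$ as $W_{k,j}(i)$, with $j\in[m]$ and $i\in[N-1]$, and put $W_{k,j}(0)=0$. Cache $Z_j$ holds all bits $W_{k,j'}(i)$ with $j'\neq j$. The key is uniform.

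Let $\mathcal A$ be the set of assignments whose fiber sizes are $M,1,\ldots,1$ in some order. A query is either empty, in which case nothing is returned, or a pair $(a,z)$, where $a\in\mathcal A$ and $z\in\mathbb Z_N^K$ has a nonzero restriction to every fiber of $a$. The answer to $(a,z)$ is the bit
\begin{align}
\bigoplus_{k=1}^KW_{k,a(k)}(z_k).
\end{align}

Let $b(a,k)$ be the size of the fiber containing $k$. Every $a\in\mathcal A$ satisfies $\sum_kC_{b(a,k)}=\Gamma$. By symmetry, $\sum_{a:\,a(k)=j}C_{b(a,k)}=|\mathcal A|\Gamma/(Km)$ for all $k$ and $j$. The user can therefore draw $a\in\mathcal A$ with $a(\theta)=J$ with probability
\begin{align}
\frac{Km\,C_{b(a,\theta)}}{|\mathcal A|\,\Gamma}.
\end{align}
Let $B=a^{-1}(J)$. The user draws $x\in\mathbb Z_N^K$ independently on the fibers: uniformly on $B$, and uniformly among nonzero vectors on each other fiber. Let $x^{(n)}$ be $x$ with $n$ added to coordinate $\theta$, modulo $N$. Database $n$ receives the empty query if $x^{(n)}$ vanishes on $B$, and receives $(a,x^{(n)})$ otherwise.

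To decode, the user cancels the terms with $k\notin B$, all of which are cached. This leaves
\begin{align*}
W_{\theta,J}(x_\theta+n)\oplus\bigoplus_{k\in B\setminus\{\theta\}}W_{k,J}(x_k),\qquad n\in[N].
\end{align*}
For a database with an empty query, this bit is known to be zero. The index $n$ with $x_\theta+n=0$ yields the second summand, and the other indices then yield the $N-1$ missing bits of $W_\theta$.

To check privacy, fix a nonempty query $(a,z)$. Let $b_1,\ldots,b_m$ be its fiber sizes and let $b=b(a,\theta)$. Since $C_bN^{-b}=\beta/(N^b-1)$, database $n$ receives this query with probability
\begin{align*}
\frac1m\cdot\frac{Km\,C_b}{|\mathcal A|\Gamma}\cdot N^{-b}\prod_{j\neq a(\theta)}\frac1{N^{b_j}-1}
=\frac{K\beta}{|\mathcal A|\Gamma}\prod_{j=1}^m\frac1{N^{b_j}-1}.
\end{align*}
This does not depend on $\theta$, and hence neither does the probability of the empty query. Summing over $(a,z)$ shows that each database returns a bit with probability $K\beta/\Gamma$. Thus $D=K(N-1)/\Gamma$, which proves the lemma.

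\begin{Cor}\label{C1}
For $1\leq m\leq K$ and $K(1-1/m)\leq S\leq K$, we have $D^*(S,m)\leq(K-S)/\Gamma$.
\end{Cor}

To see this, let $S_0<K$ and $S_0\leq S\leq K$. Apply a scheme with storage $S_0$ to a fraction $(K-S)/(K-S_0)$ of every message, and put the remainder in all $m$ caches. This gives
\begin{align}\label{share}
D^*(S,m)\leq\frac{K-S}{K-S_0}\,D^*(S_0,m),
\end{align}
and the corollary follows from Lemma \ref{L1}.

\medskip
\noindent Our main result is that no choice of $m$ caches, coded or uncoded, does better.

\begin{Theo}\label{T1}
For $N\geq2$, $1\leq m\leq K$ and $0\leq S\leq K$,
\begin{align}\label{main}
D^*(S,m)\geq\frac{K-S}{m-1+(K-m+1)\,C_{K-m+1}}.
\end{align}
Equality holds whenever $S\geq K(1-1/m)$.
\end{Theo}

In the range of equality, the uncached data is retrieved at rate $\Gamma/K$. This is the average of $m-1$ rates equal to $1$ and $K-m+1$ rates equal to $C_{K-m+1}$. Each additional candidate cache thus takes one message out of the PIR problem. In particular, when $S<K$, the non-private cost cannot be attained with fewer than $K$ caches, and $K$ caches attain it when $S\geq K-1$.

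As an example, take $N=2$, $K=3$ and $S=3/2$. The optimal costs for $m=1,2,3$ are $7/8$, $9/14$ and $1/2$. For $m=2$, the scheme has $L=2$, and each database receives each of $18$ one-bit queries with probability $1/28$.

\medskip
\textit{Proof of Theorem \ref{T1}--} By Corollary \ref{C1}, it remains to prove (\ref{main}). Call a function $h$ on the subsets of $[K]$ \textit{admissible} if it is nonnegative, non-increasing and submodular. Submodularity means that
\begin{align}\label{submod}
h(F)-h(F\cup\{k\})\leq h(F')-h(F'\cup\{k\})\qquad\text{for }F\subseteq F',\ k\notin F'.
\end{align}
Without a cache, the entropy of an answer given the messages indexed by $F$ is admissible. This can fail after conditioning on a coded cache, which makes the messages dependent. The next lemma restores admissibility while keeping the basic inequality of \cite{SunJafar}.

\begin{Lem}\label{L2}
Fix a scheme of length $L$ and a function $Z$ of the messages, and let $R_k=H(W_k|Z,W_{1:k-1})$. There are admissible functions $h_{n,q}$, with $h_{n,q}(\emptyset)\leq\ell_n(q)$, such that for all queries $q_1,\ldots,q_N$, all $k\in[K]$ and all $F\subseteq[K]\setminus\{k\}$,
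\begin{align}\label{step}
\sum_{n=1}^N\left(h_{n,q_n}(F)-\frac{h_{n,q_n}(F\cup\{k\})}{N}\right)\geq R_k-H(W_k|Z,A_{1,q_1},\ldots,A_{N,q_N}).
\end{align}
\end{Lem}

Lemma \ref{L2} is proved in the Appendix. We now choose the distribution of $F$ over which (\ref{step}) will be averaged. For $y\in[0,1]$, set
\begin{align}
\kappa(y)=\frac1N+\beta y,\qquad w(y)=\frac{MC_M}{N^M\,\kappa(y)^{M+1}}.
\end{align}
Since $\int_0^1\kappa^{-M-1}dy=(N^M-1)/(M\beta)$, the function $w$ is a probability density. Let $F_y$ contain each element of $[K]$ independently with probability $y$. For an admissible $h$, define its \textit{value} for message $k$ as
\begin{align}
g(h,k)=\int_0^1w(y)\,\E\left[h(F_y\setminus\{k\})-\frac{h(F_y\cup\{k\})}{N}\right]dy.
\end{align}
The following lemma bounds the total value of an answer when each message may use the cache that suits it best.

\begin{Lem}\label{L3}
If $h_1,\ldots,h_m$ are admissible and $h_j(\emptyset)\leq\ell$ for all $j$, then
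\begin{align}
\sum_{k=1}^K\max_{j\in[m]}g(h_j,k)\leq\Gamma\ell.
\end{align}
\end{Lem}

\textit{Proof of Lemma \ref{L3}--} Fix an admissible $h$, and put
\begin{align*}
G(y)=\E\,h(F_y),\qquad\delta_k(y)=\E\big[h(F_y\setminus\{k\})-h(F_y\cup\{k\})\big]\geq0.
\end{align*}
Conditioning on whether $k\in F_y$ gives $\E\,h(F_y\setminus\{k\})=G+y\delta_k$ and $\E\,h(F_y\cup\{k\})=G-(1-y)\delta_k$. Hence $g(h,k)=\int_0^1w\,(\beta G+\kappa\delta_k)\,dy$. Differentiating $G$ one coordinate at a time gives $\sum_k\delta_k=-G'$. So every set $B\subseteq[K]$ of size $b$ satisfies
\begin{align}\label{sumB}
\sum_{k\in B}g(h,k)\leq\int_0^1w\,(b\beta G-\kappa G')\,dy.
\end{align}
The density was chosen so that $(\kappa w)'=-M\beta w$. Integration by parts therefore gives, for any polynomial $G$,
\begin{align}\label{parts}
\int_0^1w\,(b\beta G-\kappa G')\,dy=MC_M\big(G(0)-N^{-M}G(1)\big)-(M-b)\,\beta\int_0^1wG\,dy.
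\end{align}
Let $\lambda=\beta\int_0^1(1-y)w(y)\,dy\geq0$. Apply (\ref{parts}) to the polynomial $1-y$ with $b=1$. As $\beta(1-y)+\kappa(y)=1$, we obtain
\begin{align}\label{lambda}
MC_M=1+(M-1)\lambda.
\end{align}

Next we use a standard sampling property of submodular functions (see \cite{FMV}). Adding the elements of $F$ in increasing order and applying (\ref{submod}) gives
\begin{align*}
h(\emptyset)-h(F)\leq\sum_{k\in F}\big(h([k-1])-h([k])\big).
\end{align*}
For $F=F_y$, the right side has mean $y\,(h(\emptyset)-h([K]))\leq y\,h(\emptyset)$. Thus $G(y)\geq(1-y)h(\emptyset)$. Also $G(0)=h(\emptyset)$ and $G(1)\geq0$. For $1\leq b\leq M$, relations (\ref{sumB})--(\ref{lambda}) now yield
\begin{align}\label{list}
\sum_{k\in B}g(h,k)\leq\big(MC_M-(M-b)\lambda\big)h(\emptyset)=\big(1+(b-1)\lambda\big)h(\emptyset).
\end{align}

Finally, choose a maximizing $j$ for each $k$, and group the indices $k$ by this choice. There are at most $m$ nonempty groups. Since $m\leq K$, we can split them until there are exactly $m$ nonempty groups, and each then has size at most $K-m+1=M$. Applying (\ref{list}) to each group, with its own function $h_j$, bounds the total by $(m+(K-m)\lambda)\ell$. By (\ref{lambda}) this equals $\Gamma\ell$, which proves Lemma \ref{L3}.

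\medskip
We return to the theorem. Apply Lemma \ref{L2} to each cache $Z_j$, obtaining functions $h_{j,n,q}$ and numbers $R_{j,k}$. By the chain rule and (\ref{storage}),
\begin{align}\label{sumR}
\sum_{k=1}^KR_{j,k}=KL-H(Z_j)\geq(K-S)L-o(L).
\end{align}
In (\ref{step}), take $F=F_y\setminus\{k\}$ with $y$ drawn from $w$. Average over this set and over $(J,Q^{[k]}_{1:N})$. The key and the queries are independent of the messages, so the last term of (\ref{step}) averages to the entropy in (\ref{decode}). Summing over $k$, we get
\begin{align*}
(K-S)L-o(L)&\overset{(a)}{\leq}\sum_{k=1}^K\sum_{n=1}^N\sum_{q}\sum_{j=1}^m\Pr\big(J=j,\,Q_n^{[k]}=q\big)\,g(h_{j,n,q},k)\\
&\overset{(b)}{\leq}\sum_{n=1}^N\sum_qP_n(q)\sum_{k=1}^K\max_{j\in[m]}g(h_{j,n,q},k)\\
&\overset{(c)}{\leq}\sum_{n=1}^N\sum_qP_n(q)\,\Gamma\,\ell_n(q)\;=\;\Gamma D.
\end{align*}
Here $(a)$ uses (\ref{sumR}) and the fact that the law of $J$ does not depend on $k$, step $(b)$ uses privacy (\ref{privacy}), and $(c)$ is Lemma \ref{L3}. Dividing by $\Gamma L$ and letting $L\to\infty$ proves Theorem \ref{T1}.

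\medskip
The range of equality in Theorem \ref{T1} shrinks as $m$ grows. We next show that the bound has the right dependence on $m$ at every fixed cache fraction. Let
\begin{align}
D_\infty(s)=\frac{N(1-s)}{N-1},\qquad\Delta(c)=\frac{c}{N-1+c}.
\end{align}
The cost of memory sharing is $(1-N^{-K})D_\infty(s)$, which tends to $D_\infty(s)$.

\begin{Theo}\label{T2}
For $N\geq2$, $2\leq m\leq K$ and $0<s<1$,
\begin{align}\label{sandwich}
s\,\Delta\!\left(\frac{m-1}{K+1}\right)\;\leq\;1-\frac{D^*(sK,m)}{D_\infty(s)}\;\leq\;\Delta\!\left(\frac mK\right).
\end{align}
Consequently, for fixed $N$ and $s$ and any sequence $m=m(K)\geq1$, we have $D^*(sK,m)\to D_\infty(s)$ as $K\to\infty$ if and only if $m/K\to0$.
\end{Theo}

\textit{Proof of Theorem \ref{T2}--} Since $M(N-1)\leq N^M-1$, we have
\begin{align*}
MC_M=M\beta+\frac{M\beta}{N^M-1}\leq M\beta+\frac1N.
\end{align*}
Hence $\Gamma\leq K\beta+m/N$, and Theorem \ref{T1} gives the right inequality of (\ref{sandwich}), also for $m=1$. The last assertion follows from the two inequalities, monotonicity in $m$, and $D^*(sK,1)\leq D_\infty(s)$.

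For the left inequality we construct a scheme. By monotonicity in $S$ and continuity of the bound, it suffices to treat $s=u/v$ with integers $0<u<v$.

\textit{Placement.} Let $\F$ be a field of characteristic two whose size tends to infinity with $L$. Each message consists of packets $W_k(\tau)\in\F^{N-1}$, indexed by $\tau=(\tau_0,\tau_1,\ldots,\tau_m)\in[v]^{m+1}$. Cache $Z_j$ holds the packets with $\tau_j\leq u$, which form a fraction $s$ of each message. The key is uniform. Let $T=\{\tau:\tau_0>u\}$, and let $\pi_j$ exchange coordinates $0$ and $j$. Then $\pi_j$ maps $T$ bijectively onto the packet indices missing from $Z_j$.

\textit{Queries.} For an assignment $a$ and $x=(x_1,\ldots,x_K)$ with $x_k\in\F^{N-1}$, define
\begin{align}
Y_\tau(a,x)=\sum_{k=1}^K\big\langle x_k,W_k(\pi_{a(k)}\tau)\big\rangle,\qquad\tau\in T.
\end{align}
A \textit{long} query $(a,x)$ asks for all these symbols, which take $(1-s)L/(N-1)$ bits. A \textit{short} query $(a,x,j)$ asks only for those with $\tau_j>u$, a fraction $1-s$ of them.

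The user numbers the databases $0,\ldots,N-1$ in a uniformly random order and draws $x$ uniformly, independently of all other choices. Let $x^{(0)}=x$. For $i\in[N-1]$, let $x^{(i)}$ be $x$ with the unit vector $e_i$ added to $x_\theta$. There are two modes.

\textit{Plain mode.} The user takes an assignment with $a(\theta)=J$ and sends the long query $(a,x^{(i)})$ to database $i$. As in \cite{SRR}, the difference $Y_\tau(a,x^{(i)})-Y_\tau(a,x^{(0)})$ is coordinate $i$ of $W_\theta(\pi_J\tau)$. All missing packets are recovered, at normalized cost $D_\infty(s)$.

\textit{Saving mode.} The user takes an assignment $a'$ that never has the value $J$, and lets $a$ agree with $a'$ except that $a(\theta)=J$. Database $0$ receives the short query $(a',x,J)$. Database $i\geq1$ receives the long query $(a,x^{(i)})$. The normalized cost is $(1-s/N)D_\infty(s)$.

If $\tau_J\leq u$, every term of $Y_\tau(a,x^{(i)})$ with $k\neq\theta$ is cached, because $\pi_{a(k)}$ fixes coordinate $J$. If $\tau_J>u$, these terms are removed by subtracting $Y_\tau(a',x)$. So for each $\tau\in T$ and $i\in[N-1]$ the user obtains
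\begin{align*}
\big\langle x_\theta+e_i,W_\theta(\pi_J\tau)\big\rangle-\mathbf 1[\tau_J>u]\,\big\langle x_\theta,W_\theta(\pi_{a'(\theta)}\tau)\big\rangle.
\end{align*}
This is a square linear system in the $(N-1)|T|$ missing symbols of $W_\theta$. Its matrix is affine in $x_\theta$ and is the identity at $x_\theta=0$. Its determinant is therefore a nonzero polynomial in $x_\theta$ of degree at most $(N-1)|T|$. By the Schwartz--Zippel lemma, it vanishes with probability at most $(N-1)|T|/|\F|$, which tends to zero.

\textit{Mixing the modes.} In the saving mode, choose $a'$ uniformly among the maps onto $[m]\setminus\{J\}$ that have one fiber of size $K-m+2$ and $m-2$ fibers of size one. Let $\mu_\theta$ be the resulting law of $a$ when $J$ is uniform. Define
\begin{align}
\mu^*(a)=\max_{k\in[K]}\mu_k(a),\qquad\Lambda=\sum_a\mu^*(a)\geq1,\qquad p=\frac{N}{1+(N-1)\Lambda}.
\end{align}
Consider the following experiment. With probability $p$, use the saving mode with a uniform key. For each $a$, with probability $p\beta\,(\mu^*(a)-\mu_\theta(a))$, use the plain mode with assignment $a$ and key $a(\theta)$. The probabilities sum to $p+p\beta(\Lambda-1)=1$. The experiment is invariant under relabeling the keys, so its key is uniform for every $\theta$. The user runs it conditioned on its key being $J$. Averaged over $J$, the queries then have the law of the unconditioned experiment.

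A given database receives a short query with probability $p/N$, and the law of $(a',x,J)$ does not involve $\theta$. It receives a long query with assignment $a$ with probability
\begin{align*}
p\beta\,\mu_\theta(a)+p\beta\,\big(\mu^*(a)-\mu_\theta(a)\big)=p\beta\,\mu^*(a),
\end{align*}
and the accompanying vector is uniform. The scheme is thus private, and its normalized cost is
\begin{align}\label{cost2}
(1-sp/N)\,D_\infty(s)=\big(1-s\,\Delta(1/\Lambda)\big)D_\infty(s).
\end{align}

It remains to bound $\Lambda$. Let $\rho(a)$ be the number of indices that are alone in their fiber of $a$. We have $\mu_k(a)=0$ unless $k$ is such an index. For two such indices $k$ and $k'$, exchanging $k$ with $k'$ and $a(k)$ with $a(k')$ fixes $a$, so $\mu_k(a)=\mu_{k'}(a)$. Hence $\Lambda=\sum_k\E_{a\sim\mu_k}[1/\rho(a)]$. Under $\mu_k$, the index $k$ lies in the large fiber of $a'$ with probability $(K-m+2)/K$, and then $\rho(a)\geq m-1$. The other case has probability $(m-2)/K$ and gives $\rho(a)=m-2$. Therefore
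\begin{align*}
\Lambda\leq\frac{K-m+2}{m-1}+1=\frac{K+1}{m-1}.
\end{align*}
Since $\Delta$ is increasing, (\ref{cost2}) completes the proof of Theorem \ref{T2}.

\medskip
A key that is longer only by a constant factor removes almost the whole cost of privacy. The construction is an unbalanced form of polynomial based two-server PIR \cite{BIK,WY}, with one server's answer stored in advance as in \cite{CK,Gholami}.

\begin{Theo}\label{T3}
Fix $s\in(0,1)$ and an integer $r\geq2+2/s$. For all sufficiently large $K$,
\begin{align}
1-s\;\leq\;D^*(sK,K^r)\;\leq\;(1-s)\,\frac{r-2}{r-4}.
\end{align}
\end{Theo}

\textit{Proof of Theorem \ref{T3}--} The left inequality holds for any number of caches. For the right one, note that $r\geq5$. Let $d=\lfloor\log_2K/\log_2(\mathrm er)\rfloor$, and let $t$ be the least integer with $\binom td\geq K$. Since $\binom{rd}{d}<(\mathrm er)^d\leq K$, we have $t>rd$. Moreover,
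\begin{align*}
\left(\frac{t-1}{d}\right)^d\leq\binom{t-1}{d}<K<(\mathrm er)^{d+1}.
\end{align*}
Thus $t\leq(1+o(1))\,\mathrm erd$. As $\log_2(\mathrm er)>\mathrm e$, it follows that $2^t\leq K^r$ for large $K$. Also $\binom td=\frac{t}{t-d}\binom{t-1}{d}\leq2K$.

Give the messages distinct $d$-element sets $E_1,\ldots,E_K\subseteq[t]$, and form the polynomial
\begin{align*}
f(X)=\sum_{k=1}^KW_k\prod_{i\in E_k}X_i
\end{align*}
with coefficients in $\F_2^L$. The key $J$ is uniform on $\F_2^t$. The cache holds the coefficients of $f_J(X)=f(J+X)-f(X)$, which is multilinear of degree less than $d$. Since $\binom t{i-1}/\binom ti\leq1/(r-1)$ for $i\leq d$, their number is
\begin{align*}
\sum_{i<d}\binom ti\leq\frac1{r-2}\binom td\leq\frac{2K}{r-2}.
\end{align*}
Let $\chi$ be the indicator vector of $E_\theta$. The user sends $J+\chi$, which is uniform, to the first database and asks nothing of the others. The answer is $f(J+\chi)=W_\theta+f_J(\chi)$, and the cache determines $f_J(\chi)$. Hence $D^*(S_0,K^r)\leq1$ for $S_0=2K/(r-2)\leq sK$. Applying (\ref{share}) proves Theorem \ref{T3}.

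\section{Conclusions and Discussion}

We measured the secrecy of a cache by the number $m$ of functions it might be. For $N\geq2$ and $m\leq K$, we proved a lower bound on the expected download for arbitrary caches, and showed that it is exact for $S\geq K(1-1/m)$. At a fixed cache fraction $s\in(0,1)$ and fixed $N$, the formula of \cite{Tandon} is asymptotically correct precisely when $m=o(K)$. With $K^r$ caches, the cost is within a factor $1+O(1/r)$ of the non-private cost for large $r$ and $K$.

Several questions remain open. We have not determined the capacity for $0<S<K(1-1/m)$. There the two sides of (\ref{sandwich}) differ asymptotically by the factor $s$, and (\ref{main}) is not tight at $S=0$ when $m\geq2$. The cost between $m=K$ and polynomially many caches is also unknown. Our converse applies to the worst-case download as well, but the schemes of Lemma \ref{L1} and Theorem \ref{T2} use answers of varying length, so the worst-case cost may be larger. Finally, these schemes protect one retrieval and reveal information about the key. For the dynamic setting proposed in \cite{Tandon}, it would be interesting to find how much fresh key each request needs.

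\section{Appendix: Proof of Lemma \ref{L2}}

We use the following consequence of the Slepian--Wolf theorem \cite{SW} and Fano's inequality. If $(X^\nu,Y^\nu)$ consists of $\nu$ independent copies of a finite-valued pair $(X,Y)$, then there is a function $U$ of $X^\nu$ with
\begin{align*}
H(U)\leq\nu H(X|Y)+o(\nu),\qquad H(X^\nu|U,Y^\nu)=o(\nu).
\end{align*}

Keep $L$ and the scheme fixed. Take $\nu$ independent copies of the messages, and evaluate $Z$ and every $A_{n,q}$ on each copy. The statement above, with $X=W_k$ and $Y=(Z,W_{1:k-1})$, gives a function $U_k$ of $W_k^\nu$ such that
\begin{align}\label{bins}
H(U_k)\leq\nu R_k+o(\nu),\qquad H(W_k^\nu|U_k,Z^\nu,W^\nu_{1:k-1})=o(\nu).
\end{align}
Write $U_F=(U_k)_{k\in F}$. By the chain rule, $H(W^\nu_{1:K}|Z^\nu,U_{[K]})=o(\nu)$. Hence $H(U_{[K]}|Z^\nu)\geq\nu\sum_kR_k-o(\nu)$. Together with subadditivity and the first part of (\ref{bins}), this gives
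\begin{align}\label{indep}
H(U_F|Z^\nu)=\nu\sum_{k\in F}R_k+o(\nu)\qquad\text{for every }F\subseteq[K].
\end{align}

There are finitely many triples $(n,q,F)$, so we may pass to a subsequence along which all the bounded limits
\begin{align}
h_{n,q}(F)=\lim_{\nu\to\infty}\frac1\nu H(A^\nu_{n,q}|Z^\nu,U_F)
\end{align}
exist. These functions are nonnegative and non-increasing, and $h_{n,q}(\emptyset)=H(A_{n,q}|Z)\leq\ell_n(q)$. By (\ref{indep}),
\begin{align*}
h_{n,q}(F)=\lim_{\nu\to\infty}\frac1\nu H(A^\nu_{n,q},U_F|Z^\nu)-\sum_{k\in F}R_k.
\end{align*}
Joint entropy is submodular in $F$ and the subtracted term is additive, so $h_{n,q}$ is submodular. It is therefore admissible.

Now fix $q_1,\ldots,q_N$, a set $F$ and $k\notin F$. Write $V=(Z^\nu,U_F)$ and $\mathbf A=(A^\nu_{1,q_1},\ldots,A^\nu_{N,q_N})$. Then
\begin{align*}
\sum_{n=1}^NH(A^\nu_{n,q_n}|V)&\geq H(\mathbf A|V)\\
&=H(U_k|V)-H(U_k|\mathbf A,V)+H(\mathbf A|V,U_k)\\
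&\geq\nu R_k-o(\nu)-\nu H(W_k|Z,A_{1,q_1},\ldots,A_{N,q_N})+\frac1N\sum_{n=1}^NH(A^\nu_{n,q_n}|V,U_k).
\end{align*}
The last step uses (\ref{indep}) for the first term. For the second, $U_k$ is a function of $W_k^\nu$ and the copies are independent. For the third, the conditional entropy of $\mathbf A$ is at least that of each of its $N$ components. Dividing by $\nu$ and taking the limit gives (\ref{step}), and Lemma \ref{L2} is proved.

\end{document}
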